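\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tp}{\tilde p}

\title{\bf Finite-Gain Bearing-Only Formation Control with Prescribed Convergence Rates on Switching Digraphs:\\ A Necessary and Sufficient Excitation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when bearing measurements suffice to drive a leader-follower formation to a time-varying reference at a prescribed exponential rate. A recent Riccati-gain design does so on fixed acyclic graphs, with a transient bound that degrades as the excitation weakens. We allow directed cycles and switching with a dwell time. The desired edge lengths are bounded above and away from zero, and the desired relative velocities are bounded. We prove that a finite-gain, uniformly exponentially stabilizing controller exists if and only if every group of followers that senses only itself and the leader is persistently exciting. Under this condition, every rate is attained from every initial configuration. For single integrators on a fixed graph, the overshoot constant is independent of the excitation level and arbitrarily close to optimal. No communication link is used: the agents share a clock, know bounds on the excitation, and signal through short, fast displacements. The same condition is necessary and sufficient for double integrators without velocity measurements.
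\end{abstract}

\section{Introduction}

Formation controllers are usually distinguished by what each agent measures \cite{oh}. Bearings are among the least demanding measurements, since one camera provides them, but they carry no range information. Bearing rigidity describes when constant bearings determine a shape up to translation and scale, and it leads to almost globally convergent controllers on undirected graphs \cite{zz16}. Directed sensing is more delicate \cite{zz15}, and the available designs often rely on an acyclic structure \cite{trinh19,trinh21}. Rigidity also underlies recent work on tracking without communication \cite{song}.

Tang \emph{et al.} showed that persistence of excitation (PE) of the desired bearings can replace rigidity and also fixes the scale. Their results cover acyclic leader-follower graphs \cite{tang21}, undirected graphs \cite{tang20,tang22}, and switching undirected graphs \cite{tangsw}. Velocity measurements are removed in \cite{tang24} by observers whose estimates are exchanged over a network. With constant gains, the guaranteed rate depends on the excitation level $\mu$.

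The closest work is that of Bouazza, Tang, Berkane, and Hamel \cite{source}. They introduce a Riccati-type gain for which the rate is a design parameter. Their main theorem concerns fixed acyclic graphs without collisions or occlusions, and the constant in their estimate grows like $\mu^{-1/2}$. They leave more general topologies open. Their law does not extend as it stands: Section~\ref{sec:example} gives a graph with one cycle on which its linearization is unstable for every choice of the rate parameters.

In this paper, we characterize the formations for which a rate can be prescribed. We consider arbitrary sensing digraphs, which may switch with a dwell time, and references satisfying the bounds of Assumption~\ref{as:ref}. The condition, called \emph{hereditary bearing-PE}, asks for excitation of each group of followers that senses only itself and the leader. On fixed acyclic graphs it is the excitation hypothesis of \cite{source}. We prove the following.
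\begin{enumerate}
\item Under this condition, any rate $\lambda$ is attained globally by a finite-gain bearing-only controller. The error never exceeds $1+\varepsilon$ times its initial value, the error bound does not involve $\mu$, and sufficiently small bearing noise is tolerated (Theorem~\ref{thm:main}).
\item Without this condition, no finite-gain controller is uniformly exponentially stabilizing, even locally and at any rate (Theorem~\ref{thm:nec}).
\item On a fixed graph, the infimum of the achievable constants $C$ in a bound $Ce^{-\lambda t}$ is exactly $e^{\lambda\delta_\star}$, where $\delta_\star$ is the infimum of the excitation windows (Corollary~\ref{cor:iff}).
\item The same condition is necessary and sufficient for prescribing the rate of double integrators that measure no velocity (Theorem~\ref{thm:second}). Here the constant $C$ may depend on $\mu$.
\end{enumerate}
This generality has a price. The law of \cite{source} is smooth and needs no knowledge of the excitation. Ours follows a synchronized schedule, uses fast maneuvers and large gains, and is tuned from bounds on the excitation of the reference. Corollary~\ref{cor:unknown} removes the last requirement by letting the gain grow with time. Agents are points, and we exclude collisions only for initial errors in an explicit ball.

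Several ingredients are classical. Signaling through the plant, and the role of subsystems that receive no information from the others, come from decentralized linear control \cite{kobayashi,am,ko}. Robots exchange messages by moving in \cite{dieudonne}, and take turns to localize each other in \cite{cao}. Recovering a range by an observer maneuver goes back to bearings-only tracking \cite{nardone}, and excitation that vanishes with the error is in the spirit of \cite{panteley}. We add two devices. One converts a bearing into a linear output with a small relative error, uniformly over all configurations. The other is a rescaling that lets agents share equations without knowing the graph and without moving when the error is zero.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the problem and the excitation condition. Sections~\ref{sec:first} and~\ref{sec:second} treat single and double integrators. Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} gives concluding remarks.

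\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The canonical basis of $\R^3$ is $b_1,b_2,b_3$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $f=(f_1,\dots,f_n)$, let $\|f\|_\infty=\max_i\|f_i\|$. A maximum or supremum over an empty set is zero. For a unit vector $y$, the projector $\pi_y=I_3-yy^\top$ has trace $2$. Unit vectors $y,y'$ satisfy
\begin{equation}\label{eq:sine}
\|\pi_y y'\|=\|\pi_{y'}y\|=\|\pi_y-\pi_{y'}\|\le\|y-y'\|,
\end{equation}
since the first three terms equal the sine of the angle between them.

\subsection{Persistence of excitation}
\begin{definition}
A positive semi-definite matrix function $Q(t)$ is \emph{PE with window $\delta>0$ and level $\mu>0$} if $\frac1\delta\int_t^{t+\delta}Q(s)\,ds\succeq\mu I$ for every $t\ge0$.
\end{definition}

\subsection{Sensing graphs}
Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Agent $1$ is the leader, and $\cF=\{2,\dots,n\}$ is the set of followers. The sensing digraph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ is piecewise constant and has no self-loops. We write $j\in\cN_i(t)$, or $(i,j)\in\mathcal E(t)$, when $i$ senses $j$ at time $t$. The leader senses nobody.

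\begin{definition}
A nonempty set $\cS\subseteq\cF$ is \emph{closed} on an interval $I$ if $\cN_i(t)\subseteq\cS\cup\{1\}$ for all $i\in\cS$ and $t\in I$.
\end{definition}

\section{Problem Description}\label{sec:problem}

Agent $i$ has position $p_i\in\R^3$ and dynamics
\begin{equation}\label{eq:single}
\dot p_i=v_i .
\end{equation}
Let $p_{ij}=p_i-p_j$. For $j\in\cN_i(t)$, agent $i$ knows the index $j$ and measures $y_{ij}=p_{ij}/\|p_{ij}\|$ in a frame whose orientation is common to all agents. If $p_{ij}=0$, then $y_{ij}$ may be any unit vector. Our results hold for every such choice, so no assumption on collisions is needed.

The desired positions $p_i^\star(t)$ are continuously differentiable, with $v_i^\star=\dot p_i^\star$. They define $p^\star_{ij}$, $y^\star_{ij}$, and $\pi^\star_{ij}:=\pi_{y_{ij}^\star}$. The leader applies $v_1=v_1^\star$. With $\tp_{ij}=p_{ij}-p^\star_{ij}$ and $\tp_i=\tp_{i1}$, we have
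\[
\tp_1=0,\qquad \tp_{ij}=\tp_i-\tp_j,\qquad \dot{\tp}_i=v_i-v_i^\star .
\]

\begin{assumption}\label{as:ref}
There are $\underline r,\overline r,L>0$ such that $\underline r\le\|p^\star_{ij}(t)\|\le\overline r$ and $\|\dot p^\star_{ij}(t)\|\le L$ for all $t\ge0$ and every pair $(i,j)$ that is an edge at some time.
\end{assumption}

\begin{assumption}\label{as:dwell}
There is $\tau_D>0$ such that each edge of $\mathcal G(t)$ is present throughout some closed interval of length $\tau_D$ containing $t$.
\end{assumption}

Assumption~\ref{as:dwell} is automatic for a fixed graph. By \eqref{eq:sine} and Assumption~\ref{as:ref}, each $\pi^\star_{ij}$ is Lipschitz with constant $\omega:=L/\underline r$.

A \emph{controller}, started at a time $t_0\ge0$, determines $v_i(t)-v_i^\star(t)$ from the time and from the bearings measured by agent $i$ during $[t_0,t]$. Define
\[
D_i(t)=\sup\{\|y_{ij}(s)-y^\star_{ij}(s)\| : s\in[t_0,t],\ j\in\cN_i(s)\}.
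\]

\begin{definition}\label{def:ctrl}
A controller has \emph{finite gain} if there are $K,\beta_0>0$, independent of $t_0$, such that
\begin{equation}\label{eq:gain}
\|v_i(t)-v_i^\star(t)\|\le K D_i(t)\qquad\text{whenever } D_i(t)\le\beta_0 .
\end{equation}
It is \emph{globally $(C,\lambda)$-stabilizing}, with $\lambda>0$, if the solutions exist for all $t\ge t_0\ge0$ and satisfy
\[
\|\tp(t)\|_\infty\le Ce^{-\lambda(t-t_0)}\|\tp(t_0)\|_\infty .
\]
It is \emph{locally $(C,\lambda)$-stabilizing} if this holds for $\tp(t_0)$ in a neighborhood of zero that is independent of $t_0$.
\end{definition}

The problem is to decide when such controllers exist, and for which $(C,\lambda)$. The answer involves the following condition.

\begin{definition}\label{def:H}
The desired formation is \emph{hereditarily bearing-PE} with window $\delta>0$ and level $\mu\in(0,1]$ if
\begin{equation}\label{eq:H}
\frac1\delta\int_t^{t+\delta}\sum_{i\in\cS}\ \sum_{j\in\cN_i(s)}\|\pi^\star_{ij}(s)(f_i-f_j)\|^2\,ds\ \ge\ \mu\sum_{i\in\cS}\|f_i\|^2
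\end{equation}
for every $t\ge0$, every $\cS$ closed on $[t,t+\delta]$, and every $f\in\R^{3n}$ with $f_1=0$.
\end{definition}

If the graph is fixed and sensing among followers is mutual, no edge enters a closed set from outside. It is then enough to test $\cS=\cF$, which is the bearing Laplacian condition of \cite{tang20,tang22}. For acyclic graphs we recover the condition of \cite{tang21,source}.

\begin{proposition}\label{prop:dag}
Let the graph be fixed, with $\cN_i\subseteq\{1,\dots,i-1\}$. The desired formation is hereditarily bearing-PE with window $\delta$ if and only if $Q_i^\star=\sum_{j\in\cN_i}\pi^\star_{ij}$ is PE with window $\delta$ for every $i\in\cF$.
\end{proposition}

\begin{proof}
Taking $\cS=\{2,\dots,i\}$ and $f$ supported on $i$ in \eqref{eq:H} shows that $Q_i^\star$ is PE. Conversely, let $Q_i^\star$ have level $\mu_i$, let $\cS$ be closed, and denote the left side of \eqref{eq:H} by $Z^2$, with $Z\ge0$. The triangle inequality in $L^2$ gives $\sqrt{\mu_i}\|f_i\|\le Z+\sum_{j\in\cN_i}\|f_j\|$ for $i\in\cS$. Since $f_1=0$, induction over $\cS$ in increasing order bounds each $\|f_i\|$ by a multiple of $Z$ that depends only on $n$ and the $\mu_i$.
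\end{proof}

\section{First-order formation control design}\label{sec:first}

For comparison, we recall the main result of \cite{source}, with the sign adapted to $p_{ij}=p_i-p_j$. Our proofs do not use it.

\begin{proposition}[{\cite[Theorem~1]{source}}]\label{prop:source}
Let the graph be as in Proposition~\ref{prop:dag}, let each $Q_i^\star$ be PE, and let the desired edge lengths be bounded above and away from zero. If no collision or occlusion occurs, the law
\begin{equation}\label{eq:riccati}
v_i=v_i^\star+M_i\sum_{j\in\cN_i}\pi_{y_{ij}}p^\star_{ij},\qquad
\dot M_i=\lambda_iM_i-M_i\Big(\sum_{j\in\cN_i}\pi_{y_{ij}}\Big)M_i,
\end{equation}
with $\lambda_i>0$ and $M_i(0)\succ0$, makes $\tp=0$ uniformly exponentially stable.
\end{proposition}

\begin{remark}
For each follower, the estimate in \cite{source} has rate $\lambda_i/2$ and a constant proportional to $\mu_i^{-1/2}$. The law \eqref{eq:riccati} satisfies \eqref{eq:gain}. Indeed, $\|\pi_{y_{ij}}p^\star_{ij}\|\le\overline rD_i$, and while $D_i$ is small the measured bearings inherit the excitation of the desired ones, which keeps $M_i$ bounded.
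\end{remark}

\subsection{Construction of the controller}

Fix $\varepsilon\in(0,1]$ and a contraction factor $\rho\in(0,1)$. The controller runs in consecutive cycles of length
\begin{equation}\label{eq:T}
T=2(n-1)\delta+\varepsilon\quad\text{in general},\qquad T=\delta+\varepsilon\quad\text{for a fixed graph}.
\end{equation}
The first cycle starts at $t_0$, and memory is cleared between cycles. Choose $h>0$ with $\delta/h$ an integer, and the remaining constants, as follows:
\begin{gather}
\gamma=\frac{\sqrt\mu}{2n},\qquad h\le\min\Big\{\frac{\tau_D}2,\frac{\gamma}{4\omega},\frac{\varepsilon}{8n}\Big\},\qquad B=\frac\delta h+4,\qquad N=(n-1)B,\label{eq:par1}\\
\kappa=\frac{\rho\gamma^2}{64N},\quad \sigma=\frac{\varepsilon\gamma}4,\quad \beta=\frac{\sigma\kappa}{24},\quad a=\frac{\varepsilon\beta\underline r}6,\quad
\tau=\min\Big\{\frac h{2N},\frac\beta{3\omega},\frac{\beta T}4,\frac{\chi a}L\Big\}.\label{eq:par2}
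\end{gather}
Here $\chi$ is the absolute constant of Lemma~\ref{lem:pattern} in the Appendix.

Within a cycle, write $\tp_i(t)=x_i+z_i(t)$, where $x_i$ is the unknown error at the start of the cycle. The \emph{offset} $z_i$ starts from zero and is commanded through
\begin{equation}\label{eq:law}
v_i=v_i^\star+\dot z_i .
\end{equation}
Offsets are zero unless stated otherwise, and they move between the prescribed values along segments at constant speed. We describe the cycle from its smallest unit upward.

\medskip\noindent
\emph{1) Readings.} Agent $i$ reads agent $j$ during a slot $[s,s+\tau_0]$, with $\tau_0\le\tau$, as follows. If $\|\pi^\star_{ij}(s)y_{ij}(s)\|\le\beta$, it keeps $z_i=0$ and returns
\[
o=\|p^\star_{ij}(s)\|\,\pi^\star_{ij}(s)y_{ij}(s).
\]
Otherwise it \emph{probes}. At the times $s_\alpha=s+\alpha\tau_0/7$, $\alpha=0,\dots,6$, it takes the offsets $a\psi_\alpha$, where
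\begin{equation}\label{eq:psi}
(\psi_0,\dots,\psi_6)=(0,0,0,b_1,b_1,b_2,b_2),
\end{equation}
and it is back at zero at $s+\tau_0$. With $w_\alpha=p^\star_{ij}(s_\alpha)+a\psi_\alpha$ and $y_\alpha=y_{ij}(s_\alpha)$, it finds the affine function $\hat q:\R\to\R^3$ that minimizes
\begin{equation}\label{eq:ls}
\sum_{\alpha=0}^6\|\pi_{y_\alpha}(w_\alpha+\hat q(\alpha))\|^2,
\end{equation}
and returns $o=\pi^\star_{ij}(s)\hat q(0)$. If the edge disappears during the slot, the maneuver is completed and the reading is discarded. Here and below, ties between minimizers are broken by least Euclidean norm.

\medskip\noindent
\emph{2) Rounds.} A round lasts $\tau$ and is divided into equal slots according to a common schedule. The agents $j=1,\dots,n$ take turns to announce a list of nonnegative numbers, whose length is fixed in advance. To announce $\xi$, agent $j$ holds the offsets
\[
0,\quad \sigma\xi b_1,\quad \sigma\xi b_2,\quad \sigma\xi b_3
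\]
for one slot each. Separate slots are used to move between them and back to zero. The leader announces only zeros, so it needs no action. Each agent $i$ that senses $j$ reads it in the four holding slots, obtains $o_0,\dots,o_3$, and decodes
\begin{equation}\label{eq:decode}
\hat\xi=\frac1{2\sigma}\sum_{\alpha=1}^3 b_\alpha^\top(o_0-o_\alpha).
\end{equation}
Let $t_m$ be the starting time of round $m$, and let $\cN_i^m$ be the set of agents that $i$ senses throughout it. Only data from these agents are kept. For $j\in\cN_i^m$, agent $i$ also stores a \emph{sample} $(\Pi^m_{ij},o^m_{ij})$, where $\Pi^m_{ij}=\pi^\star_{ij}(t_m)$ and $o^m_{ij}$ is its first reading of $j$ in the round.

\medskip\noindent
\emph{3) Sweeps.} A sweep consists of rounds $m=1,\dots,N$, started $h$ apart and grouped into $n-1$ consecutive \emph{blocks} of $B$ rounds. Each follower holds a nonnegative table, initially $X_i^0=0$. In round $m$ it announces $X_i^{m-1}$. It then updates, entry by entry,
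\begin{equation}\label{eq:flood}
X_i^m=\max\big\{X_i^{m-1},\ U_i^m,\ \hat X_j^{m-1}\ (j\in\cN_i^m)\big\},
\end{equation}
where $U_i^m\ge0$ is its own input and hats denote the values it has decoded.

\medskip\noindent
\emph{4) Cycles.} A cycle consists of two sweeps and a correction.

In the first sweep the table has one entry, and $U_i^m=\max_{j\in\cN_i^m}\|o^m_{ij}\|$. At its end, follower $i$ sets $c_i=X_i^N/\gamma$. We put $c_1=0$.

In the second sweep, each agent $l$ also announces $c_l$ in every round. After round $m$, follower $k$ forms, for each $l\in\cN_k^m$, the \emph{record}
\begin{equation}\label{eq:record}
\big(c_k\Pi^m_{kl},\ \hat c_l\Pi^m_{kl},\ o^m_{kl}\big).
\end{equation}
For every label $(k,l,m)\in\cF\times\mathcal V\times\{1,\dots,N\}$, the table reserves two cells per scalar entry of a record, for its positive and negative parts. The input $U_k^m$ contains the records \eqref{eq:record} in their cells and is zero elsewhere. At the end of the sweep, follower $i$ subtracts negative from positive parts and obtains a triple $(A_{klm},A'_{klm},\hat o_{klm})$ for every label. It computes a minimizer $\hat\theta$ of the convex function
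\begin{equation}\label{eq:J}
J_i(\theta)=\max_{(k,l,m)}\|A_{klm}\theta_k-A'_{klm}\theta_l-\hat o_{klm}\|,\qquad \theta\in\R^{3n},\quad \|\theta\|_\infty\le1,
\end{equation}
and sets $\hat x_i=c_i\hat\theta_i$.

The two sweeps take time $2Nh<T$. During the rest of the cycle, $z_i$ moves from $0$ to $-\hat x_i$.

On a fixed graph the cycle is shortened. It opens with $B$ rounds, started $h$ apart, in which all agents announce a zero and collect samples. The two sweeps then run with no pause between rounds, and each of their blocks uses these stored samples, in order, instead of fresh ones. This takes time $Bh+2N\tau\le\delta+5h<T$.

\begin{remark}
Announcing $\Pi^m_{kl}$ itself would make agent $k$ move even at zero error. The first sweep avoids this by producing numbers $c_k$ that are of the order of the errors and approximately bound $\|x_k\|$. In the variables $\theta_k=x_k/c_k$, all coefficients of the equation $\Pi^m_{kl}(x_k-x_l)=o^m_{kl}$ vanish with the error. A record that never arrives becomes the harmless equation $0=0$. This is why no agent has to know the graph.
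\end{remark}

\subsection{Convergence at a prescribed rate}

Assumptions~\ref{as:ref} and~\ref{as:dwell} hold in the four lemmas below. We say that the \emph{noise level} is $\nu$ if each measured bearing is a unit vector within distance $\nu$ of the true one. Unless noise is mentioned, $\nu=0$.

\begin{lemma}\label{lem:read}
Suppose that, while $i$ reads $j$, the function $\tp_{ij}-z_i$ is affine in time and has norm at most $3E$. Then $\|z_i\|\le\varepsilon E$ during the slot, and a completed reading satisfies
\[
\|o-\pi^\star_{ij}(s)\tp_{ij}(s)\|\le6\beta E .
\]
For each $R>0$ there is $\nu_0>0$ such that the same holds with noise level $\nu\le\nu_0$, provided that $\overline r\nu/\beta\le E\le R$.
\end{lemma}

\begin{proof}
We treat both cases together, with $0\le\nu\le\beta/2$ and $\overline r\nu\le\beta E$. Drop the indices and evaluate at time $s$. Let $r=\|p\|$ and $r^\star=\|p^\star\|$, and let $\hat y$ be the measured bearing. Since $p=ry$, even when $r=0$, we have $\pi^\star\tp=r\pi^\star y$. Also $|r-r^\star|\le3E$.

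If the agent does not probe, then $\|\pi^\star y\|\le3\beta/2$. Hence
\[
\|r^\star\pi^\star\hat y-r\pi^\star y\|\le\overline r\nu+\tfrac92\beta E\le6\beta E .
\]

If it probes, then $\|\pi^\star y\|\ge\beta/2$, and \eqref{eq:sine} gives
\[
3E\ge\|\pi_y\tp\|=r^\star\|\pi_yy^\star\|\ge\underline r\beta/2 .
\]
Thus $E\ge\beta\underline r/6$ and $\|z_i\|\le a\le\varepsilon E$. The function $q(\alpha)=(\tp_{ij}-z_i)(s_\alpha)$ is affine, and $w_\alpha+q(\alpha)=p_{ij}(s_\alpha)$ is a multiple of $y_\alpha$. Without noise, $q$ therefore makes \eqref{eq:ls} vanish.

To prove uniqueness, let $g$ be affine with $\pi_{y_\alpha}g(\alpha)=0$ for all $\alpha$. Then $g(\alpha)\times(w_\alpha+q(\alpha))=0$. With $\psi'_\alpha=(w_\alpha-w_0)/a$, this reads
\[
g(\alpha)\times\psi'_\alpha=-\tfrac1a\,g(\alpha)\times(w_0+q(\alpha)).
\]
The right side is a polynomial of degree at most two in $\alpha$, and $\|\psi'_\alpha-\psi_\alpha\|\le L\tau/a\le\chi$. Lemma~\ref{lem:pattern} yields $g=0$. So the normal matrix of \eqref{eq:ls} is invertible, $\hat q=q$, and the reading is exact.

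For the noisy case, consider all data $(w_\alpha,y_\alpha,q)$ with $\|y_\alpha\|=1$ and
\[
\|w_\alpha\|\le\overline r+a,\quad \|\psi'_\alpha-\psi_\alpha\|\le\chi,\quad \|q(\alpha)\|\le3R,\quad \pi_{y_\alpha}(w_\alpha+q(\alpha))=0 .
\]
This set is compact, and the argument above shows that the normal matrix is invertible on it. The least-squares solution is therefore uniformly continuous on a neighborhood of the set. For $\nu_0$ small enough, $\|\hat q(0)-q(0)\|\le\beta^2\underline r\le6\beta E$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $\|x\|_\infty\le E$ and that all numbers announced in a round are at most $4E/\gamma$. Then all offsets in that round have norm at most $\varepsilon E$, and the retained data satisfy
\begin{equation}\label{eq:round}
|\hat\xi-\xi|\le\kappa E,\qquad \|o^m_{ij}-\Pi^m_{ij}(x_i-x_j)\|\le\kappa E .
\end{equation}
\end{lemma}

\begin{proof}
The announcing agent has $\|z_j\|\le\sigma\xi\le\varepsilon E$. In a holding slot, $\tp_{ij}-z_i=x_i-x_j-z_j$ is constant and has norm at most $3E$. Lemma~\ref{lem:read} then bounds the offsets of the readers. During the round, $\pi^\star_{ij}$ varies by at most $\omega\tau\le\beta/3$. Hence each reading satisfies
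\begin{equation}\label{eq:8beta}
\|o-\pi^\star_{ij}(t_m)(x_i-x_j-z_j)\|\le8\beta E,
\end{equation}
with $\beta E$ to spare. Since $\sum_\alpha b_\alpha^\top\pi^\star_{ij}b_\alpha=2$, formula \eqref{eq:decode} gives $|\hat\xi-\xi|\le 48\beta E/(2\sigma)=\kappa E$. The bound on the sample is \eqref{eq:8beta} with $z_j=0$, because $8\beta\le\kappa$.
\end{proof}

We next identify the data that reach follower $i$ during a given sweep. Define, backward in $m$,
\[
\cR_i^N=\{i\},\qquad \cR_i^{m-1}=\cR_i^m\cup\bigcup_{k\in\cR_i^m}\big(\cN_k^m\setminus\{1\}\big).
\]
Let $\cP_i=\{(k,l,m):1\le m\le N,\ k\in\cR_i^m,\ l\in\cN_k^m\}$, and set
\[
|f|_i=\max_{(k,l,m)\in\cP_i}\|\Pi^m_{kl}(f_k-f_l)\| .
\]

\begin{lemma}\label{lem:obs}
Under \eqref{eq:H}, in each sweep, $\gamma\|f_i\|\le|f|_i\le2\|f\|_\infty$ for all $i\in\cF$ and all $f$ with $f_1=0$.
\end{lemma}

\begin{proof}
The upper bound is immediate. The $n$ sets $\cR_i^{(n-1)B}\subseteq\dots\subseteq\cR_i^B\subseteq\cR_i^0$ are nonempty subsets of $\cF$, which has $n-1$ elements. Two consecutive ones therefore coincide. So there are a block and a set $\cS\ni i$ such that $\cR_i^m=\cR_i^{m-1}=\cS$ for every round $m$ of the block. In these rounds, $\cN_k^m\subseteq\cS\cup\{1\}$ for all $k\in\cS$.

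The samples of this block come from $B$ rounds started $h$ apart, the first at some time $t_b$. Let $I=[t_b+2h,t_b+2h+\delta]$. By Assumption~\ref{as:dwell}, an edge present at a time $s\in I$ is present on an interval of length $2h$ containing $s$. That interval contains $[t_m,t_m+h]$ for one of these rounds. Hence the edge is sampled at a time $t_m$ with $|t_m-s|\le2h$. In particular, $\cS$ is closed on $I$.

Let $F=\max_{k\in\cS}\|f_k\|$. There are fewer than $n^2$ edges. If $F>0$, then \eqref{eq:H} provides $s\in I$, $k\in\cS$, and $l\in\cN_k(s)$ with $\|\pi^\star_{kl}(s)(f_k-f_l)\|\ge2\gamma F$. Replacing $s$ by $t_m$ changes this norm by at most $4\omega hF\le\gamma F$. Therefore
\begin{equation}\label{eq:block}
\gamma\max_{k\in\cS}\|f_k\|\le\max\big\{\|\pi^\star_{kl}(t_m)(f_k-f_l)\| : m\text{ in the block},\ k\in\cS,\ l\in\cN_k^m\big\}.
\end{equation}
All these labels belong to $\cP_i$, and $i\in\cS$.
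\end{proof}

\begin{lemma}\label{lem:cycle}
Under \eqref{eq:H}, if $\|x\|_\infty\le E$, then $\|z_i\|\le\varepsilon E$ until the correction starts, and $\|\hat x_i-x_i\|\le\rho E$ for every follower $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: size of the announced numbers.} We show by induction on the rounds that they are at most $4E/\gamma$. The first ones are zero. As long as the bound holds, Lemma~\ref{lem:round} applies. The samples then have norm at most $(2+\kappa)E$, and \eqref{eq:flood} shows that each table entry exceeds the largest input so far by at most $N\kappa E$. Note that $(N+1)\kappa\le1$. In the first sweep, the entries are thus at most $3E$, so
\begin{equation}\label{eq:cup}
c_i\le3E/\gamma .
\end{equation}
In the second sweep, the inputs are at most $3E/\gamma+\kappa E$, and the entries are at most $4E/\gamma$. This closes the induction and proves the bound on the offsets. This step does not use \eqref{eq:H}.

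\emph{Step 2: contents of the tables.} Regard the inputs as given. With exact decoding, \eqref{eq:flood} would give
\[
\max_{k\in\cR_i^m}X_k^m=\max\Big\{\max_{k\in\cR_i^{m-1}}X_k^{m-1},\ \max_{k\in\cR_i^m}U_k^m\Big\}.
\]
By \eqref{eq:round}, this holds up to an error $\kappa E$ in each entry. Iterating from $m=N$ down to $m=1$, we obtain, entry by entry,
\begin{equation}\label{eq:table}
\big|X_i^N-\max\{U_k^m:1\le m\le N,\ k\in\cR_i^m\}\big|\le N\kappa E .
\end{equation}

\emph{Step 3: the first sweep.} By \eqref{eq:table}, \eqref{eq:round}, and Lemma~\ref{lem:obs}, every follower $k$ satisfies
\[
\gamma c_k\ge|x|_k-(N+1)\kappa E\ge\gamma\|x_k\|-2N\kappa E .
\]
Define $f(\theta)$ by $f_k(\theta)=c_k\theta_k-x_k$, so that $f_1(\theta)=0$. Projecting each $x_k$ radially onto the ball of radius $c_k$ gives a point $\theta^\circ$ with
\begin{equation}\label{eq:feasible}
\|\theta^\circ\|_\infty\le1,\qquad \|f(\theta^\circ)\|_\infty\le2N\kappa E/\gamma .
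\end{equation}

\emph{Step 4: the second sweep.} From now on, $\cP_i$ and $|\cdot|_i$ refer to this sweep. Only the input $U_k^m$ writes in the cells of the label $(k,l,m)$. By \eqref{eq:table}, the triple held by $i$ differs by at most $2N\kappa E$ per entry from the record \eqref{eq:record} if $(k,l,m)\in\cP_i$, and from zero otherwise.

Let $d=3$ be the number of columns of $\Pi^m_{kl}$, and let $\|\theta\|_\infty\le1$. These entry errors change each residual in \eqref{eq:J} by at most $(2d+2)\,2N\kappa E$. By \eqref{eq:round}, the residual of the record itself is within $2\kappa E$ of $\Pi^m_{kl}(f_k(\theta)-f_l(\theta))$. Since $d\le6$,
\begin{equation}\label{eq:Jclose}
\big|J_i(\theta)-|f(\theta)|_i\big|\le30N\kappa E .
\end{equation}
Now $J_i(\hat\theta)\le J_i(\theta^\circ)$. Combining Lemma~\ref{lem:obs}, \eqref{eq:Jclose}, and \eqref{eq:feasible}, we get
\[
\gamma\|\hat x_i-x_i\|\le|f(\hat\theta)|_i\le|f(\theta^\circ)|_i+60N\kappa E\le\Big(\frac4\gamma+60\Big)N\kappa E\le\frac{64N\kappa E}\gamma=\gamma\rho E .\qedhere
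\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:single} under Assumptions~\ref{as:ref} and~\ref{as:dwell}. Suppose that the desired formation is hereditarily bearing-PE with window $\delta$ and level $\mu$. Let $\lambda>0$ and $\varepsilon\in(0,1]$, and let $T$ be given by \eqref{eq:T}. Then the controller \eqref{eq:law} with $\rho=e^{-\lambda T}$ has the following properties.
\begin{enumerate}
\item[(a)] For every initial configuration and all $t\ge t_0\ge0$,
\begin{equation}\label{eq:main}
\|\tp(t)\|_\infty\le(1+\varepsilon)\min\big\{1,\,e^{-\lambda(t-t_0-T)}\big\}\,\|\tp(t_0)\|_\infty .
\end{equation}
\item[(b)] It has finite gain. Besides its own bearings, follower $i$ uses only its index, the time $t-t_0$, $v_i^\star$, the vectors $p^\star_{ij}$ for the agents it senses, and the constants $n,\delta,\mu,\underline r,L,\tau_D,\lambda,\varepsilon$.
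\item[(c)] For each $R>0$ there is $\nu_0>0$ with the following property. If $\|\tp(t_0)\|_\infty\le R$ and the noise level is $\nu\le\nu_0$, then \eqref{eq:main} holds with $2\overline r\nu/\beta$ added to its right side.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that a cycle starts with $\|x\|_\infty\le E$. By Lemma~\ref{lem:cycle}, $\|\tp_i\|\le(1+\varepsilon)E$ before the correction. During the correction, $\tp_i$ moves along the segment from $x_i$ to $x_i-\hat x_i$. Its norm thus stays at most $E$ and ends at most $\rho E$. By induction,
\[
\|\tp(t)\|_\infty\le(1+\varepsilon)\rho^k\|\tp(t_0)\|_\infty\qquad\text{for } kT\le t-t_0\le(k+1)T,
\]
which implies \eqref{eq:main}.

(b) Suppose that $D_i(t)\le\beta$. By \eqref{eq:sine}, agent $i$ has not probed up to time $t$, and its readings have norm at most $\overline rD_i(t)$. Its decoded numbers are then at most $3\overline rD_i(t)/\sigma$ in absolute value. Consequently $c_i$, its table entries, and $\|\hat x_i\|$ are at most $3\overline rD_i(t)/(\sigma\gamma)$. The durations of the moves have a fixed positive lower bound, so \eqref{eq:gain} holds with $\beta_0=\beta$. The list of data can be read from the construction.

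(c) Lemmas~\ref{lem:round} and~\ref{lem:cycle} use the measurements only through Lemma~\ref{lem:read}. They therefore remain valid for $\overline r\nu/\beta\le E\le R$. Decrease $\nu_0$ so that $\overline r\nu_0/\beta\le R$. Then repeat the induction in (a), with $E=\max\{\rho^k\|\tp(t_0)\|_\infty,\overline r\nu/\beta\}$ in the cycle starting at $t_0+kT$.
\end{proof}

On a fixed graph, the bound \eqref{eq:main} depends only on $\lambda$, $\delta$, and $\varepsilon$. It also gives a collision-free region that is independent of $\mu$, $\lambda$, and the graph. If all pairs of desired positions stay at distance at least $d_0$, no two agents meet when $2(1+\varepsilon)\|\tp(t_0)\|_\infty<d_0$.

The rate can still be prescribed when the excitation parameters are unknown.

\begin{corollary}\label{cor:unknown}
Under Assumptions~\ref{as:ref} and~\ref{as:dwell}, for each $\lambda>0$ there is a controller, independent of $\delta$ and $\mu$, that is globally $(C,\lambda)$-stabilizing whenever the desired formation is hereditarily bearing-PE. Here $C$ depends on $(\delta,\mu)$, and finite gain is not asserted.
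\end{corollary}

\begin{proof}
In cycle $k\ge1$, use the general design with window $k$, level $k^{-2}$, and $\varepsilon=1$. Its length is $T_k=2(n-1)k+1$, and we choose $\rho_k=e^{-\lambda T_{k+1}}$. A set closed on an interval is closed on its subintervals. Hence \eqref{eq:H} for $(\delta,\mu)$ implies \eqref{eq:H} for $(k,\mu\delta/k)$ when $k\ge\delta$. Lemma~\ref{lem:cycle} thus applies to all cycles $k\ge k_0:=\lceil\max\{\delta,1/(\mu\delta)\}\rceil$.

In an earlier cycle, Step 1 of that lemma still holds. Since $\|\hat x_i\|\le c_i$, \eqref{eq:cup} shows that the error grows by a factor of at most $1+3/\gamma$, with the $\gamma$ of that cycle. Let $C_0$ be the product of these factors. During cycle $k\ge k_0$,
\[
\|\tp(t)\|_\infty\le2C_0e^{-\lambda(T_{k_0+1}+\dots+T_k)}\|\tp(t_0)\|_\infty .
\]
So $C=2C_0e^{\lambda(T_1+\dots+T_{k_0})}$ works for all $t\ge t_0$.
\end{proof}

\subsection{Necessity and optimality}

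The next theorem applies to every finite-gain controller, including those designed with full knowledge of the reference and of the switching signal.

\begin{theorem}\label{thm:nec}
Consider \eqref{eq:single} under Assumptions~\ref{as:ref} and~\ref{as:dwell}. If some finite-gain controller is locally $(C,\lambda)$-stabilizing, then the desired formation is hereditarily bearing-PE with every window $\delta>(\ln C)/\lambda$.
\end{theorem}

\begin{proof}
Necessarily $C\ge1$. Choose $\ell_0\in(0,\tau_D]$ such that $\delta'=\delta-2\ell_0$ still exceeds $(\ln C)/\lambda$, and let $\zeta=1-Ce^{-\lambda\delta'}>0$. Let $\cS$ be closed on $[t,t+\delta]$. It suffices to prove \eqref{eq:H} for $f$ supported on $\cS$ with $\|f\|_\infty=1$.

Start the controller at $t_0=t+\ell_0$ from $\tp(t_0)=\eta f$. For small $\eta>0$, stability ensures that $\|p_{ij}\|\ge\underline r/2$ and $\|y_{ij}-y^\star_{ij}\|\le\min\{\beta_0,1\}$ on all edges. The angle between $y_{ij}$ and $y_{ij}^\star$ is then at most $60^\circ$, so
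\[
\|y_{ij}-y^\star_{ij}\|\le2\|\pi^\star_{ij}y_{ij}\|\le\frac4{\underline r}\|\pi^\star_{ij}\tp_{ij}\| .
\]
Define
\begin{align*}
G&=\sup\{\|\pi^\star_{ij}(s)(f_i-f_j)\|: s\in[t_0,t_0+\delta'],\ i\in\cS,\ j\in\cN_i(s)\},\\
\Delta(s)&=\max\{\|\tp_i(s')/\eta-f_i\| : s'\in[t_0,s],\ i\in\cS\}.
\end{align*}
Since $\cS$ is closed and $\tp_1=0$, we have $D_i(s)\le(4\eta/\underline r)(G+2\Delta(s))$ for $i\in\cS$ and $s\le t_0+\delta'$. With $K'=4K/\underline r$, inequality \eqref{eq:gain} gives
\begin{equation}\label{eq:gronwall}
\Delta(s)\le K'\int_{t_0}^s\big(G+2\Delta(s')\big)\,ds' .
\end{equation}
By Gr\"onwall's inequality, $\Delta(t_0+\delta')\le\frac G2(e^{2K'\delta'}-1)$. On the other hand, the decay bound forces $\Delta(t_0+\delta')\ge\zeta$. Hence $G\ge2G_0$, where $G_0=\zeta/(e^{2K'\delta'}-1)$.

So some edge $(i,j)$ with $i\in\cS$ is present at a time $s\in[t_0,t_0+\delta']$ at which $\|\pi^\star_{ij}(s)(f_i-f_j)\|\ge G_0$. Let $\ell=\min\{\ell_0,G_0/(4\omega)\}$. The edge is present on an interval of length $\ell$ containing $s$, and this interval lies in $[t,t+\delta]$. The norm above is $2\omega$-Lipschitz in time, so it is at least $G_0/2$ there. Since $\sum_i\|f_i\|^2\le n$, \eqref{eq:H} holds with
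\begin{equation}\label{eq:mulow}
\mu=\min\{1,\ \ell G_0^2/(4n\delta)\},
\end{equation}
which does not depend on $t$, $\cS$, or $f$.
\end{proof}

\begin{corollary}\label{cor:iff}
For \eqref{eq:single} under Assumptions~\ref{as:ref} and~\ref{as:dwell}, the following are equivalent.
\begin{enumerate}
\item[(i)] The desired formation is hereditarily bearing-PE.
\item[(ii)] For every $\lambda>0$, some finite-gain controller is globally $(C,\lambda)$-stabilizing for some $C$.
\item[(iii)] Some finite-gain controller is locally $(C,\lambda)$-stabilizing for some $(C,\lambda)$.
\end{enumerate}
Suppose that these hold and that the graph is fixed. Let $\delta_\star$ be the infimum of the windows for which (i) holds. Then, for each $\lambda$, the infimum of the constants $C$ achievable with finite gain, locally or globally, equals $e^{\lambda\delta_\star}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is trivial, and Theorem~\ref{thm:nec} gives (iii)$\Rightarrow$(i). Theorem~\ref{thm:nec} also yields $\delta_\star\le(\ln C)/\lambda$. On a fixed graph, \eqref{eq:main} provides $C=(1+\varepsilon)e^{\lambda(\delta+\varepsilon)}$, and we let $\delta\to\delta_\star$ and $\varepsilon\to0$.
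\end{proof}

\begin{remark}
By \eqref{eq:mulow}, a bound on $K$ forces a positive lower bound on the excitation level when the other constants are held fixed and $Ce^{-\lambda\delta}<1$. A transient bound of this kind that is independent of $\mu$ therefore requires gains that diverge as the excitation vanishes, whatever the design.
\end{remark}

\section{Second-order formation control design}\label{sec:second}

We now consider agents controlled in acceleration,
\begin{equation}\label{eq:double}
\dot p_i=v_i,\qquad \dot v_i=u_i .
\end{equation}
The desired positions are twice continuously differentiable, $u_i^\star=\ddot p_i^\star$, and the leader applies $u_1^\star$. Then $\ddot{\tp}_i=u_i-u_i^\star$. In Definition~\ref{def:ctrl}, we replace $v_i-v_i^\star$ by $u_i-u_i^\star$, and $\|\tp\|_\infty$ by $\|\tp\|_\infty+\|\dot{\tp}\|_\infty$. The second-order laws of \cite{tang21,source} use relative velocities. Here the bearings remain the only measurements.

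\begin{theorem}\label{thm:second}
For \eqref{eq:double} under Assumptions~\ref{as:ref} and~\ref{as:dwell}, statements (i)--(iii) of Corollary~\ref{cor:iff} are equivalent. The controller in (ii) can be chosen to use only the data in Theorem~\ref{thm:main}(b), with $u_i^\star$ in place of $v_i^\star$. The constant $C$ may depend on $\mu$.
\end{theorem}

\begin{proof}
For (iii)$\Rightarrow$(i), repeat the proof of Theorem~\ref{thm:nec} with $\dot{\tp}(t_0)=0$. For $s\le t_0+\delta'$ we have $\|\tp_i(s)-\eta f_i\|\le\delta\int_{t_0}^s\|u_i-u_i^\star\|$. So \eqref{eq:gronwall} holds with $K'=4K\delta/\underline r$, and the rest is unchanged. It remains to prove (i)$\Rightarrow$(ii).

\emph{Step 1: the controller.} Take $\varepsilon=1$, and keep $h$ and $B$ from \eqref{eq:par1}. Write $\gamma_0=\sqrt\mu/(2n)$, $H=Bh$, and $W=\lceil8/\gamma_0\rceil$. Redefine
\[
N=(n-1)(W+1)B,\qquad T=(2N+1)h,\qquad \gamma=\Big(\frac2{\gamma_0}+\frac T{2H}\Big)^{-1},\qquad \rho=\tfrac13e^{-\lambda T},
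\]
and use these values in \eqref{eq:par2}. We use the general cycle, in which a sweep now has $(n-1)(W+1)$ blocks.

Measure time from the start of the cycle. Agent $i$ applies $u_i=u_i^\star+\ddot z_i$, with $z_i(0)=\dot z_i(0)=0$. Each move in a round follows its segment with the rest-to-rest profile $3s^2-2s^3$, $s\in[0,1]$. The unknown $x_i(t)=\tp_i(t)-z_i(t)$ is now affine in $t$. We identify an affine function $f_i$ with $(f_i(0),f_i(T))\in\R^6$, and use the norm
\[
\|f_i\|=\max\{\|f_i(0)\|,\|f_i(T)\|\}=\max_{0\le t\le T}\|f_i(t)\| .
\]
The variables $\theta_k$ in \eqref{eq:J} are taken in $\R^6$ with this norm, and the samples use
\[
\Pi^m_{ij}=\pi^\star_{ij}(t_m)\big[(1-t_m/T)I_3,\ (t_m/T)I_3\big].
\]
Thus $\Pi^m_{ij}f_i=\pi^\star_{ij}(t_m)f_i(t_m)$. The induced norm and the entries of $\Pi^m_{ij}$ are bounded by one. In the final interval of length $h$, $z_i$ follows the cubic from $(z_i,\dot z_i)=(0,0)$ to $(-\hat x_i(T),-\dot{\hat x}_i)$.

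\emph{Step 2: Lemma~\ref{lem:round} remains valid.} Lemma~\ref{lem:read} already allows affine functions. If $\|x\|_\infty\le E$, then $x_i(t)-x_j(t)$ changes by at most $4E\tau/T\le\beta E$ during a round. This uses the margin left in \eqref{eq:8beta}, which therefore holds with $x_i-x_j$ evaluated at $t_m$. The bounds \eqref{eq:round} follow as before.

\emph{Step 3: Lemma~\ref{lem:obs} remains valid.} Split the sweep into $n-1$ groups of $W+1$ blocks. The same counting argument gives a group on which $\cR_i^m=\cR_i^{m-1}=\cS\ni i$. In each block of this group, \eqref{eq:block} holds for constant vectors, with $\gamma_0$ in place of $\gamma$.

Let $t_b$ be the starting time of the group. For affine $f$ with $f_1=0$, let $V=\max_{k\in\cS}\|\dot f_k\|$. Apply \eqref{eq:block} to $f(t_b)$ in the first block and to $f(t_b+WH)$ in the last. A block lasts $H$, so for every $k\in\cS$,
\[
\gamma_0\|f_k(t_b)\|\le|f|_i+2HV,\qquad \gamma_0\|f_k(t_b+WH)\|\le|f|_i+2HV .
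\]
Adding these for an index that attains $V$ gives $8HV\le\gamma_0WHV\le2|f|_i+4HV$. Hence $2HV\le|f|_i$. For all $t\in[0,T]$, it follows that
\[
\|f_i(t)\|\le\|f_i(t_b)\|+TV\le\Big(\frac2{\gamma_0}+\frac T{2H}\Big)|f|_i=\frac{|f|_i}\gamma .
\]

\emph{Step 4: contraction.} The proof of Lemma~\ref{lem:cycle} now applies with $d=6$. Indeed, a $3\times6$ matrix with entries bounded by one has spectral norm at most $\sqrt{18}$, and each $\theta_k$ has Euclidean norm at most $\sqrt2$. Thus $g_i=x_i-\hat x_i$ satisfies $\|g_i\|\le\rho E$.

The unknown of the next cycle is $t\mapsto g_i(T+t)$. Its end values are $g_i(T)$ and $2g_i(T)-g_i(0)$, so its norm is at most $3\rho E=e^{-\lambda T}E$. Within a cycle, the offsets in the rounds are at most $E$, $\|\hat x_i\|\le2E$, and all moves have fixed durations. Hence $z_i$ and $\dot z_i$ are bounded by a fixed multiple of $E$. Finally, $\|x\|_\infty$ is equivalent to $\|\tp\|_\infty+\|\dot{\tp}\|_\infty$ at the start of the cycle, with constants depending only on $T$. The controller is therefore globally $(C,\lambda)$-stabilizing for some $C$. Finite gain follows as in Theorem~\ref{thm:main}(b).
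\end{proof}

\section{An example with a directed cycle}\label{sec:example}

Consider five single integrators with $\cN_2=\{1\}$, $\cN_3=\{2,4\}$, $\cN_4=\{1,5\}$, and $\cN_5=\{1,3\}$. With $w=b_1+2b_2$, let
\[
p_1^\star=0,\quad p_2^\star=b_1+b_2+(2+\sin t)w,\quad p_3^\star=b_1+b_2,\quad p_4^\star=b_1,\quad p_5^\star=b_2 .
\]
Only the bearing $y^\star_{21}$ varies. Deleting any edge of the cycle $3\to4\to5\to3$ leaves a follower with a single constant bearing. Proposition~\ref{prop:source} therefore applies to no spanning subgraph.

The closed sets are $\{2\}$ and $\cF$. Suppose that the left side of \eqref{eq:H} vanishes on some window. Since $y^\star_{21}$ is constant on no interval, $f_2=0$. For $\cS=\cF$, the edges $(3,2)$, $(4,1)$, and $(5,1)$ then give
\begin{equation}\label{eq:subspace}
f_2=0,\qquad f_3=\xi_3w,\qquad f_4=\xi_4b_1,\qquad f_5=\xi_5b_2 .
\end{equation}
The edges of the cycle give $\xi_3=\xi_4$, $\xi_4=\xi_5$, and $\xi_5=2\xi_3$, so $f=0$. By continuity and periodicity, the formation is hereditarily bearing-PE with every window, and $\delta_\star=0$. Corollary~\ref{cor:iff} shows that every rate is achievable globally, with any constant $C>1$.

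Now apply the Riccati law \eqref{eq:riccati} on the full graph. Along the desired formation, the steady-state gains are $M_i=\lambda_i(Q_i^\star)^{-1}$ for $i=3,4,5$. The linearized error dynamics $\dot f_i=-M_i\sum_{j\in\cN_i}\pi^\star_{ij}(f_i-f_j)$ leave the subspace \eqref{eq:subspace} invariant, and on it they read
\[
\dot\xi_3=\lambda_3(\xi_4-\xi_3),\qquad \dot\xi_4=\lambda_4(\xi_5-\xi_4),\qquad \dot\xi_5=\lambda_5(2\xi_3-\xi_5).
\]
The characteristic polynomial $(s+\lambda_3)(s+\lambda_4)(s+\lambda_5)-2\lambda_3\lambda_4\lambda_5$ is negative at $s=0$, so it has a positive root. The linearization is thus unstable for all positive $\lambda_i$.

\section{Conclusions}\label{sec:concl}

Under the stated bounds on the reference and a dwell time on the edges, hereditary bearing-PE is the exact condition for uniform exponential stabilization by finite-gain bearing-only control. This holds for single and double integrators, on fixed or switching digraphs. Whenever some rate is achievable locally, every rate is achievable globally. For single integrators on a fixed graph, the optimal overshoot is determined by the rate and the excitation window alone.

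The design constants were chosen to keep the proofs short and are conservative. We have not addressed actuator limits, clock errors, or collision avoidance for large initial errors. The optimal overshoot on switching graphs, and the existence of a finite-gain design that needs no excitation bounds, are also left open.

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:pattern}
Let $\psi_0,\dots,\psi_6$ be as in \eqref{eq:psi}. There is an absolute constant $\chi>0$ with the following property. Let $g$ and $P$ be $\R^3$-valued polynomials of degrees at most one and two, respectively. If $\|\psi'_\alpha-\psi_\alpha\|\le\chi$ and $g(\alpha)\times\psi'_\alpha=P(\alpha)$ for $\alpha=0,\dots,6$, then $g=0$.
\end{lemma}

\begin{proof}
Consider the linear map $(g,P)\mapsto\big(g(\alpha)\times\psi_\alpha-P(\alpha)\big)_{\alpha=0}^6$, and let $(g,P)$ lie in its kernel. Then $P$ vanishes at $0$, $1$, and $2$, so $P=0$. The affine function $g\times b_1$ vanishes at $3$ and $4$, and $g\times b_2$ vanishes at $5$ and $6$. Both vanish identically, so $g=0$. The map is therefore injective. Injectivity of a linear map between finite-dimensional spaces persists under small perturbations of its coefficients.
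\end{proof}

\end{document}
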